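# Cooperation Removes the Local Restricted Isometry Requirement of Diffusion based Hard Thresholding (DiFIGHT)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Mukhopadhyay and Chakraborty for DiFIGHT requires a node that could recover the $K$-sparse signal in $\mathbb R^n$ unaided. It therefore needs order $K\log(\mathrm en/K)$ measurements per node. We prove that, for the unmodified algorithm, order
$$K+\ell/\sqrt d+\sqrt\ell,\qquad \ell=K\log(\mathrm en/K)+\log L,$$
sub-Gaussian measurements per node suffice when each of the $L$ nodes averages over at least $d$ neighbors. Convergence is global, linear, robust to noise and uniform over signals, and no spectral gap is needed. Once $K$ and $\sqrt d$ exceed $\log(\mathrm enL)$, the requirement is $O(K)$. This order is optimal when ties in the thresholding may be resolved arbitrarily. We also give conditions under which fewer than $K$ measurements per node suffice, and we treat random node activation. Finally, for general costs, we lower the constant $3$ in the theorem for MoDiFIGHT to $1+\sqrt2$, which is best possible.

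## I. Introduction

Consider $L$ nodes that want to learn one $K$-sparse vector $x^\star\in\mathbb R^n$. Node $j$ knows only its own cost $f_j$, and alone it would solve
$$\min_{z\in\mathbb R^n}f_j(z)\quad\text{s.t.}\quad\|z\|_0\le K.$$
In compressed sensing, $f_j(z)=\frac12\|y_j-\Phi_jz\|_2^2$ with $y_j=\Phi_jx^\star+\eta_j\in\mathbb R^m$. A main purpose of cooperation is to succeed when $m$ is too small for any single node.

Mukhopadhyay and Chakraborty [1] proposed the diffusion algorithms DiFIGHT and MoDiFIGHT for this problem. Their main theorem gives linear convergence if
$$\max_i\sum_ja_{ji}\omega_j<1/\alpha .$$
Here $a_{ji}$ are the combination weights, $\omega_j$ is a restricted isometry constant of node $j$, and $\alpha$ equals $\sqrt3$ for DiFIGHT and $3$ for MoDiFIGHT. The condition forces $\omega_j<1/\sqrt3$ at some node, and hence $m\gtrsim K\log(\mathrm en/K)$ [2, Cor. 10.8]. So the theorem certifies no saving in measurements, although the simulations in [1] show a large one. The tight thresholding bound of Shen and Li [3] and Zhao and Luo [4] improves only the constant. The analysis of distributed hard thresholding pursuit by Zaki *et al.* [5] also rests on local restricted isometries.

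Guarantees that pool the data are known for other algorithms, at a price in communication. The DIHT method of Patterson *et al.* [6] aggregates over a spanning tree in every iteration. The $\ell_1$ methods of Ji *et al.* [7], [8], Maros and Scutari [9] and Maros *et al.* [10] reach the centralized sample complexity, but their bounds on the number of rounds grow with the inverse spectral gap. For example, [10] needs a mixing matrix within $1/\mathrm{poly}(L)$ of exact averaging, which is enforced by repeated gossip. Yang *et al.* [11] recently combined gradient tracking with hard thresholding for quantile regression. They assume a similar mixing condition and $m\gtrsim LK\log(nL)$.

We show that DiFIGHT itself works below the single-node threshold, with one exchange per iteration and a rate independent of the network. There are two obstacles. Neighbors hold different estimates, so their averaged gradient is not the gradient of a pooled cost. Also, hard thresholding is discontinuous, so even a tiny self-weight can let $\Phi_j$ decide the support at node $j$. We deal with both by measuring the error *before* thresholding, in a norm that records that this error is a neighborhood average. Our contributions are as follows.

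- We prove global linear convergence of DiFIGHT for $m\gtrsim K+\ell/\sqrt d+\sqrt\ell$ (Theorem 4.2).
- We show that the term $K$ cannot be removed from that statement (Proposition 4.1). It can be reduced for signals without many small entries, starting from zero (Theorem 4.3).
- Under the hypotheses of [1], we find the best constant for MoDiFIGHT (Theorem 4.4).
- We extend the saving in measurements to randomized DiFIGHT (Theorem 4.5).

We do not know whether $\sqrt d$ can be replaced by $d$. Our noise bounds are worst-case bounds, and we do not claim the pooled statistical precision that [7]–[10] obtain by mixing over the whole network.

## II. Notation

A superscript $t$ denotes transposition, and $\preccurlyeq$ is the entrywise order. We put $\varphi=(1+\sqrt5)/2$ and $\ell=K\log(\mathrm en/K)+\log L$, and we assume $3K\le n$.

The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. We write $H_K(v)=v_\Lambda$, where $\Lambda$ indexes $K$ entries of largest magnitude. Ties may be resolved arbitrarily, and differently at different nodes and times.

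The norm $\|v\|_{(s)}$ is $\max_{|S|\le s}\|v_S\|_2$. The dual of $\|\cdot\|_{(2K)}$ is written $\|\cdot\|_*$. Its unit ball is the convex hull of the $2K$-sparse unit vectors [14].

## III. Diffusion based Hard Thresholding

### A. Deterministic strategies

Let $A=(a_{ji})$ be a non-negative $L\times L$ matrix with $A^t\mathbf 1=\mathbf 1$. From $K$-sparse initial estimates $x_j^0$, the algorithms of [1] iterate
$$\psi_j^{k+1}=x_j^k-\mu_j\nabla f_j(x_j^k),\qquad x_i^{k+1}=H_K\Big(\sum_ja_{ji}\hat\psi_j^{k+1}\Big).\tag{1}$$
DiFIGHT uses $\hat\psi_j=\psi_j$, and MoDiFIGHT uses $\hat\psi_j=H_K(\psi_j)$.

### B. Randomized strategies

In the randomized versions, only the nodes $i$ of a group $G_k$ perform the update (1) at time $k$. The other nodes keep their estimates. In each of the strategies RP, RNP, RGP$_r$ and RGNP$_r$ of [1], the groups are i.i.d., and node $v$ takes part with some probability $\pi_v>0$. We use no other feature of these strategies.

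## IV. Theoretical results

### A. Preliminaries and assumptions

**Definition 4.1 ($d$-diffusive network).** Let $d\ge1$. The matrix $A$ is *$d$-diffusive* if there is a positive probability vector $w$ with $Aw=w$ such that, for all $i,j$,
$$a_{ji}\le1/d\qquad\text{and}\qquad a^*_{ij}:=a_{ji}w_i/w_j\le1/d.$$

The columns of $A^*=(a^*_{ij})$ sum to one, and $dw_{\min}\le1$ because $L\ge d$. There are two basic examples.

- A doubly stochastic matrix with entries at most $1/d$ is $d$-diffusive, with $w_j=1/L$.
- Take uniform averaging, $a_{ji}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$, on an undirected graph whose neighborhoods $\mathcal N_i$ have at least $d$ nodes. This is $d$-diffusive, with $w_i\propto|\mathcal N_i|$ and $A^*=A$.

**Definition 4.2 (Sub-Gaussian model).** The costs are $f_j(z)=\frac12\|y_j-\Phi_jz\|_2^2$, where
$$y_j=\Phi_jx^\star+\eta_j,\qquad\Phi_j=m^{-1/2}W_j\Sigma_j^{1/2}.$$
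The rows of the $m\times n$ matrices $W_1,\dots,W_L$ are independent and isotropic, with sub-Gaussian norm at most $\nu$. The matrices $A$ and $\Sigma_j\succeq0$ are deterministic. We take $\mu_j=1$, since $\sqrt{\mu_j}$ can be absorbed into $\Phi_j$ and $\eta_j$, and we put
$$\bar\omega=\max_j\|I-\Sigma_j\|_{2\to2}.$$
The model is *isotropic* if $\bar\omega=0$, as it is for i.i.d. $\mathcal N(0,1/m)$ entries.

Throughout, $C$ and $c_0$ are positive constants that depend only on $\nu$ and may change between occurrences.

The first lemma describes one thresholding step. Its bound with constant $\varphi$ is due to [3], [4]. For a fixed set $S$, write
$$[v]=\begin{pmatrix}\|v_S\|_2\\ \|v_{S^c}\|_2\end{pmatrix},\qquad\Theta=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

**Lemma 4.1.** Let $x$ be supported in $S$, with $|S|=K$. Let $H_K(x+g)=(x+g)_\Lambda$ and $e=H_K(x+g)-x$. Then
$$e=g_{S\cup\Lambda}-(x+g)_{S\setminus\Lambda},\qquad\|(x+g)_{S\setminus\Lambda}\|_2\le\|g_{\Lambda\setminus S}\|_2.\tag{2}$$
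Consequently,
$$[e]\preccurlyeq\Theta[g_{S\cup\Lambda}],\qquad\|e\|_2\le\varphi\|g\|_{(2K)},\qquad\|x_{S\setminus\Lambda}\|_2\le\sqrt2\,\|g\|_{(2K)}.\tag{3}$$

*Proof.* The identity is checked entry by entry. The sets $S\setminus\Lambda$ and $\Lambda\setminus S$ have equal size, the kept entries dominate the discarded ones, and $x$ vanishes on $\Lambda\setminus S$. This proves (2), and with it the first claim of (3). The second claim follows from $\|\Theta\|_{2\to2}=\varphi$. The third follows from $\|x_{S\setminus\Lambda}\|_2\le\|g_{S\setminus\Lambda}\|_2+\|g_{\Lambda\setminus S}\|_2$. ∎

An *array* $z=(z_1,\dots,z_L)$ assigns a vector to each node. For a $d$-diffusive $A$, we give arrays the inner product $\langle u,z\rangle=\sum_jw_j\langle u_j,z_j\rangle$, with norm $\|z\|$. We also use the mutually dual norms
$$\|z\|_\circ=\Big(\sum_jw_j\|z_j\|_{(2K)}^2\Big)^{1/2},\qquad\|u\|_*=\Big(\sum_jw_j\|u_j\|_*^2\Big)^{1/2}.$$
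The operators $\Phi$, $\Sigma$ and $Z=I-\Phi^t\Phi$ act on arrays node by node.

We recall two results, as stated by Liaw *et al.* The second is a form of Talagrand's majorizing measure theorem.

**Theorem 4.1 ([12, Theorems 1.3 and 4.1]).**

1. The process $X(v)=\|W_jv\|_2-\sqrt m\|v\|_2$ satisfies $\|X(v)-X(v')\|_{\psi_2}\le C\|v-v'\|_2$.
2. Let $Y$ be a process on a bounded subset $T$ of a Euclidean space, with $\|Y(v)-Y(v')\|_{\psi_2}\le\kappa\|v-v'\|_2$. Let $\gamma$ be a standard Gaussian vector and $t\ge0$. With probability at least $1-\mathrm e^{-t^2}$,
$$\sup_{v,v'\in T}|Y(v)-Y(v')|\le C\kappa\Big(\mathbb E\sup_{v\in T}\langle\gamma,v\rangle+t\,\mathrm{diam}\,T\Big).$$

The method of [12] yields the following block diagonal version. For earlier work on block diagonal restricted isometries, see [13]. Let $\gamma_1,\dots,\gamma_L$ be independent standard Gaussian vectors in $\mathbb R^n$. For a set $\mathcal T$ of arrays, put
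$$\Gamma(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}\Big(\sum_jw_j\langle\gamma_j,v_j\rangle^2\Big)^{1/2}.$$

**Lemma 4.2.** Suppose that $\bar\omega\le1$, that $\mathcal T$ is deterministic, and that $\|v\|\le3$ on $\mathcal T$. With probability at least $1-\mathrm e^{-t^2}$,
$$\sup_{v\in\mathcal T}\Big|\|\Phi v\|-\|\Sigma^{1/2}v\|\Big|\le C\,\frac{\Gamma(\mathcal T)+1+t}{\sqrt m}.$$

*Proof.* See Appendix A. ∎

We now define the norm in which DiFIGHT contracts. A *mask* is a matrix $\chi\in\{0,1\}^{L\times L}$. It defines an operator on arrays and its adjoint:
$$(\mathcal A_\chi z)_i=\sum_j\chi_{ji}a_{ji}z_j,\qquad(\mathcal A_\chi^*u)_j=\sum_i\chi_{ji}a^*_{ij}u_i.$$
We write $\mathcal A$ when all $\chi_{ji}=1$. The other masks are needed only for the randomized algorithm. Fix a parameter $1\le D\le\sqrt{\min\{d,\ell\}}$, and define the infimal convolution
$$N(g)=\min\Big\{\sum_\chi\|z^\chi\|+\sqrt D\,\|q\|_\circ\ :\ g=p+q,\ \ p=\sum_\chi\mathcal A_\chi z^\chi\Big\}.\tag{4}$$

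By Jensen's inequality, $w_i\|(\mathcal A_\chi z)_i\|_2^2\le\sum_jw_ja^*_{ij}\|z_j\|_2^2$. Hence
$$\|\mathcal A_\chi z\|\le\|z\|,\qquad\|(\mathcal A_\chi z)_i\|_2\le\|z\|/\sqrt{dw_i}.\tag{5}$$
It follows that $N$ is a norm, and that
$$\|g\|_\circ\le N(g)\le\sqrt D\,\|g\|_\circ,\qquad N(\mathcal Az)\le\|z\|.\tag{6}$$

**Definition 4.3 (State).** A *state* $(x,g,e)$ consists of a vector $x$ supported in a set $S$ of size $K$, an array $g$, and the array $e_j=H_K(x+g_j)-x$. Let $\Lambda_j$ be the set kept at node $j$. For an integer $1\le s\le K$, the state is *$s$-regular* if some minimizer in (4) satisfies, at every node $j$,
$$|S\setminus\Lambda_j|\le s\qquad\text{or}\qquad\|p_j\|_2\le\|q_j\|_{(2K)}.$$

Every state is $K$-regular. By (3) and (6), every state satisfies
$$\|e\|\le\varphi N(g).\tag{7}$$
The next lemma is the main step of the paper.

**Lemma 4.3.** Assume the sub-Gaussian model on a $d$-diffusive network. Let $\epsilon>0$ and $\rho=\varphi\bar\omega+\epsilon<1$, and suppose that
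$$m\ge C\epsilon^{-2}\big(s\log(\mathrm eK/s)+\ell/D\big).$$
With probability at least $1-\mathrm e^{-c_0\epsilon^2m}$, all $s$-regular states, all masks $\chi$ and all noise arrays $\eta$ satisfy
$$N(\mathcal A_\chi Ze)\le\rho N(g),\qquad N(\mathcal A_\chi\Phi^t\eta)\le2\|\eta\|.\tag{8}$$

*Proof.* See Appendix B. ∎

### B. Notation used in the main results

- $e^k$ is the array of errors $e_j^k=x_j^k-x^\star$. Thus $\|e^k\|$ is a weighted root mean square error, and $\|e_j^k\|_2\le\|e^k\|/\sqrt{w_j}$.
- $m_\star=K+\ell/\sqrt d+\sqrt\ell$.
- $\mathcal F_{s,\tau}$ is the set of vectors $x$ with exactly $K$ nonzero entries, any $s$ of which have Euclidean norm at least $\tau\|x\|_2$.
- For general $C^2$ costs, the restricted positive definite Hessian (RPDH) assumption of [1] is $\alpha_j\|v\|_2^2\le v^t\nabla^2f_j(u)v\le\beta_j\|v\|_2^2$ for all $3K$-sparse $u,v$. We then put $\omega_j=\max\{|1-\mu_j\alpha_j|,|1-\mu_j\beta_j|\}$.
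- $\Omega=\mathrm{diag}(\omega_j)$, $M=\mathrm{diag}(\mu_j)$, $h_j^k=\|e_j^k\|_2$ and $b_j=\|\nabla f_j(x^\star)\|_{(2K)}$.

### C. Main results

#### 1) Deterministic algorithms

**Theorem 4.2.** Assume the sub-Gaussian model on a $d$-diffusive network. Let $\epsilon>0$ and $\rho=\varphi\bar\omega+\epsilon<1$, and suppose that
$$m\ge C\epsilon^{-2}\Big(K+\frac{\ell}{\sqrt d}+\sqrt\ell\Big).$$
Then, with probability at least $1-\mathrm e^{-c_0\epsilon^2m}$, DiFIGHT satisfies
$$\|e^k\|\le\varphi\,d^{1/4}\rho^k\|e^0\|+\frac{2\varphi}{1-\rho}\|\eta\|\qquad\text{for all }k\ge0.\tag{9}$$
This holds simultaneously for all $K$-sparse $x^\star$, all noise arrays, all $K$-sparse initial estimates and all resolutions of ties. If the nodes share their initial estimate, the factor $d^{1/4}$ can be omitted.

*Proof.* See Appendix C. ∎

The curvature condition now concerns only the *expected* Hessians $\Sigma_j$. Consider the isotropic model with $\min\{K,\sqrt d\}\ge\log(\mathrm enL)$. Since $\ell\le K\log(\mathrm enL)$, the rate $\rho=1/2$ is reached with
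$$m\ge CK.$$
For large $n/K$, no matrix with $O(K)$ rows meets the hypothesis of [1].

For example, take a ring in which each node averages its $d$ nearest nodes. Its spectral gap is of order $(d/L)^2$. Without noise and from the zero start, every node nevertheless reaches relative accuracy $\delta$ in $O(\log(L/\delta))$ communication rounds.

The order $K$ cannot be lowered in Theorem 4.2.

**Proposition 4.1.** Let $K$ be even, $m\le K/16$, $L\ge Cn^5$ and $a_{ji}=1/L$. Let the $\Phi_j$ have i.i.d. $\mathcal N(0,1/m)$ entries, and let $\mu_j=1$ and $\eta=0$. With probability at least $0.9$, there are a $K$-sparse $x^\star$ and $K$-sparse estimates $x_j\ne x^\star$ that form a fixed point of DiFIGHT for a suitable resolution of ties.

*Proof.* See Appendix D. ∎

This example uses a bad initial state, and different nodes resolve ties differently. It does not rule out a smaller $m$ from the zero start, which the next theorem addresses.

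**Theorem 4.3.** Assume the isotropic model on a $d$-diffusive network, with $\eta=0$ and $x_j^0=0$. Let $1\le s\le K$ and $0<\tau\le1$, and suppose that
$$m\ge C\Big(s\log\frac{\mathrm eK}{s}+\frac{\ell}{\tau d\sqrt{w_{\min}}}+\sqrt\ell\Big).$$
With probability at least $1-\mathrm e^{-c_0m}-2\mathrm e^{-\ell}$, DiFIGHT satisfies $\|e^k\|\le2^{1-k}\|x^\star\|_2$ for all $k\ge0$ and all $x^\star\in\mathcal F_{s,\tau}$.

*Proof.* See Appendix E. ∎

For instance, let $A$ be doubly stochastic with $d\ge L/10$ and $L\le K$. Suppose that the $K$ nonzero magnitudes of $x^\star$ lie within a factor $2$ of each other. Taking $s=\lceil KL^{-1/3}\rceil$ and $\tau=\frac12\sqrt{s/K}$ shows that
$$m\ge CKL^{-1/3}\log(\mathrm enL)$$
suffices. When this number is below $K$, a single node could not determine $x^\star$ even if it were told the support.

We now return to general costs and arbitrary $A$, under the hypotheses of [1].

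**Theorem 4.4.** Under the RPDH assumption,
$$h^{k+1}\preccurlyeq\alpha A^t\Omega h^k+\alpha A^tMb,\tag{10}$$
with $\alpha=\varphi$ for DiFIGHT and $\alpha=1+\sqrt2$ for MoDiFIGHT. If the spectral radius of $A^t\Omega$ is below $1/\alpha$, then
$$\limsup_kh^k\preccurlyeq\alpha(I-\alpha A^t\Omega)^{-1}A^tMb.$$
The constant for MoDiFIGHT is optimal. For every $\kappa>\sqrt2-1$ there is an instance with $b=0$ and $\max_i\sum_ja_{ji}\omega_j<\kappa$ in which MoDiFIGHT has a fixed point other than $x^\star$, and no ties occur there.

*Proof.* See Appendix F. ∎

The constant for DiFIGHT is a direct consequence of [3], [4]. Applying their bound twice gives only $\varphi^2\approx2.618$ for MoDiFIGHT, against the optimal $1+\sqrt2\approx2.414$.

#### 2) Randomized algorithms

Call an interval of time a *$B$-epoch* if every node updates at least once and at most $B$ times during it.

**Theorem 4.5.** Assume the isotropic model on a $d$-diffusive network. Let $B\ge1$ be an integer, and suppose that $m\ge CB^2m_\star$. With probability at least $1-\mathrm e^{-c_0m/B^2}$, the following holds for all signals, noise arrays, initial estimates and ties as in Theorem 4.2, and for all activation sequences. If the first $k$ steps of randomized DiFIGHT split into $T$ consecutive $B$-epochs, then
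$$\|e^k\|\le\varphi\sqrt B\,\big(2^{-T}d^{1/4}\|e^0\|+6\|\eta\|\big).$$
Moreover, let $0<\delta<1$, $\lambda=\log(2LT/\delta)$ and $\Delta=\lceil\lambda/\pi_{\min}\rceil$. For each of the four strategies, with probability at least $1-\delta$, the first $T$ intervals of length $\Delta$ are $B$-epochs for
$$B=\lceil2\pi_{\max}\Delta+\lambda\rceil=O(\lambda\pi_{\max}/\pi_{\min}).$$

*Proof.* See Appendix G. ∎

## Appendix A: Proof of Lemma 4.2

For $v\in\mathbb R^n$, put
$$X_j(v)=\|W_j\Sigma_j^{1/2}v\|_2-\sqrt m\|\Sigma_j^{1/2}v\|_2,\qquad Y_j(v)=X_j(v)-\mathbb EX_j(v).$$
We have $\|\Sigma_j\|_{2\to2}\le2$, so part 1 of Theorem 4.1 gives
$$|\mathbb EX_j(v)|\le C\|v\|_2,\qquad\|Y_j(v)-Y_j(v')\|_{\psi_2}\le C\|v-v'\|_2.$$
The processes $Y_j$ are independent and centered. Hence $Y(v)=\sum_jY_j(v_j)$ has sub-Gaussian increments, with constant $C$, for the unweighted Euclidean norm on $\mathbb R^{nL}$.

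Consider the set
$$T=\big\{(\lambda_j\sqrt{w_j}\,v_j)_j\ :\ v\in\mathcal T,\ \lambda\in[0,\infty)^L,\ \|\lambda\|_2\le1\big\}.$$
It contains $0$ and has diameter at most $6$. By Cauchy–Schwarz, its Gaussian width is at most $\Gamma(\mathcal T)$. Part 2 of Theorem 4.1 gives $\sup_T|Y|\le C(\Gamma(\mathcal T)+t)$ with probability at least $1-\mathrm e^{-t^2}$.

Each $Y_j$ is positively homogeneous, so on $T$ the process $Y$ equals $\sum_j\lambda_j\sqrt{w_j}\,Y_j(v_j)$. Choose $\lambda$ proportional to the positive part of $(\sqrt{w_j}\,Y_j(v_j))_j$, and then to its negative part. This shows that
$$\Big(\sum_jw_jY_j(v_j)^2\Big)^{1/2}\le\sqrt2\,\sup_T|Y|\qquad(v\in\mathcal T).$$
Finally, the triangle inequality gives
$$\sqrt m\,\Big|\|\Phi v\|-\|\Sigma^{1/2}v\|\Big|\le\Big(\sum_jw_jX_j(v_j)^2\Big)^{1/2}\le\sqrt2\,\sup_T|Y|+C\|v\|.\qquad∎$$

## Appendix B: Proof of Lemma 4.3

The dual of the norm (4) is
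$$N^*(u)=\max\Big\{\max_\chi\|\mathcal A_\chi^*u\|,\ \|u\|_*/\sqrt D\Big\}.$$
Define
$$\mathcal U=\{\mathcal A_\chi^*u:\ \chi\text{ a mask},\ N^*(u)\le1\},$$
$$\mathcal E=\{e:\ (x,g,e)\text{ an $s$-regular state},\ N(g)\le1\}.$$
Both sets are deterministic and symmetric, and both contain $0$. Their radii in $\|\cdot\|$ are at most $1$ and $\varphi$, respectively. In Steps 1–3 we prove that
$$\Gamma(\mathcal U)+\Gamma(\mathcal E)\le C\Big(\sqrt{s\log(\mathrm eK/s)}+\sqrt{\ell/D}\Big).\tag{11}$$

**Step 1: three Gaussian maxima.** Let $\theta$ range over the $2L$ columns of $A$ and $A^*$. Each is a probability vector with entries at most $1/d$. Put
$$R_0=\max_j\|\gamma_j\|_{(2K)},\qquad R_1=\max_{\theta,\ |S|=K}\Big(\sum_j\theta_j\|(\gamma_j)_S\|_{(s)}^2\Big)^{1/2},$$
$$R_2=\max_\theta\sup_{\|v\|_*\le1}\Big(\sum_j\theta_j\langle\gamma_j,v\rangle^2\Big)^{1/2}.$$
We use two standard consequences of Gaussian concentration. If $F_1,\dots,F_P$ are $\kappa$-Lipschitz functions of a standard Gaussian vector, then
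$$\mathrm{Var}\,F_i\le\kappa^2,\qquad\mathbb E\max_iF_i\le\max_i\mathbb EF_i+\kappa\sqrt{2\log P}.$$

The variable $R_0$ is a maximum of $L\binom n{2K}\le\mathrm e^{2\ell}$ functions. Each is $1$-Lipschitz and has mean at most $\sqrt{2K}$.

Maximizing over the $\binom Ks$ subsets of $S$ in the same way gives $\mathbb E\|(\gamma_j)_S\|_{(s)}^2\le Cs\log(\mathrm eK/s)$. So $R_1$ is a maximum of at most $2\mathrm e^\ell$ functions with mean at most $C\sqrt{s\log(\mathrm eK/s)}$. Each is $d^{-1/2}$-Lipschitz.

In $R_2$, convexity lets us restrict $v$ to $2K$-sparse unit vectors. At the cost of a factor $2$, we restrict it further to a $\frac12$-net of size $5^{2K}$ on each support. This leaves at most $\mathrm e^{C\ell}$ functions. Each is $d^{-1/2}$-Lipschitz and has mean at most $1$.

Since $\max\{1,\sqrt{\ell/d}\}\le\sqrt\ell/D$, we conclude that
$$\mathbb ER_0\le C\sqrt\ell,\qquad\mathbb ER_1\le C\sqrt{s\log(\mathrm eK/s)}+C\frac{\sqrt\ell}D,\qquad\mathbb ER_2\le C\frac{\sqrt\ell}D.\tag{12}$$

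**Step 2: the set $\mathcal U$.** Let $N^*(u)\le1$. Jensen's inequality and the identity $w_ja^*_{ij}=w_ia_{ji}$ give
$$\sum_jw_j\langle\gamma_j,(\mathcal A_\chi^*u)_j\rangle^2\le\sum_iw_i\sum_ja_{ji}\langle\gamma_j,u_i\rangle^2\le R_2^2\|u\|_*^2\le DR_2^2.$$
By (12), $\Gamma(\mathcal U)\le C\sqrt{\ell/D}$.

**Step 3: the set $\mathcal E$.** Fix an $s$-regular state with $N(g)\le1$, and the decomposition $g=p+q$ from Definition 4.3. At a node with $|S\setminus\Lambda_j|\le s$, define a seminorm on $\mathbb R^n$ by
$$\sigma_j(v)=|\langle\gamma_j,v_S\rangle|+\sum_{c\in\Lambda_j\setminus S}|\gamma_{jc}v_c|+\|(\gamma_j)_S\|_{(s)}\|v\|_2.$$
At all other nodes put $\sigma_j=0$. We claim that every node satisfies
$$|\langle\gamma_j,e_j\rangle|\le\sigma_j(p_j)+4R_0\|q_j\|_{(2K)}.\tag{13}$$

If $|S\setminus\Lambda_j|\le s$, then (2) gives
$$e_j=(p_j)_S+(p_j)_{\Lambda_j\setminus S}+(q_j)_{S\cup\Lambda_j}-(x+g_j)_{S\setminus\Lambda_j}.$$
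The last vector is $s$-sparse, is supported in $S$, and has norm at most $\|p_j\|_2+\|q_j\|_{(2K)}$. This yields (13). At any other node, $\|p_j\|_2\le\|q_j\|_{(2K)}$. There $e_j$ is $2K$-sparse with $\|e_j\|_2\le2\varphi\|q_j\|_{(2K)}$, and (13) holds again.

Next we show that, for every column $\theta$ and every $v\in\mathbb R^n$,
$$\Big(\sum_j\theta_j\sigma_j(v)^2\Big)^{1/2}\le(R_2+3R_1)\|v\|_2.\tag{14}$$
The first and third terms of $\sigma_j$ contribute at most $R_2\|v\|_2$ and $R_1\|v\|_2$.

The second term carries the node's own choice of support, over which we take no union bound. Put $Q_c=\sum_j\theta_j\gamma_{jc}^2$, and let $J$ index the $s$ largest of these numbers. Then $\sum_{c\in J}Q_c\le R_1^2$, and therefore $sQ_c\le R_1^2$ for $c\notin J$. At the nodes concerned, $|\Lambda_j\setminus S|=|S\setminus\Lambda_j|\le s$, so Cauchy–Schwarz gives
$$\sum_{c\in\Lambda_j\setminus S}|\gamma_{jc}v_c|\le\|(\gamma_j)_J\|_2\|v\|_2+\Big(s\sum_{c\notin J}\gamma_{jc}^2v_c^2\Big)^{1/2}.$$
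The $\theta$-weighted mean squares of the two terms on the right are $\|v\|_2^2\sum_{c\in J}Q_c$ and $\sum_{c\notin J}sQ_cv_c^2$. Both are at most $R_1^2\|v\|_2^2$. This proves (14).

Now apply Jensen's inequality to $\sigma_j^2$, and then (14) to the columns of $A^*$:
$$\sum_jw_j\sigma_j\big((\mathcal A_\chi z)_j\big)^2\le\sum_lw_l\sum_ja^*_{jl}\sigma_j(z_l)^2\le(R_2+3R_1)^2\|z\|^2.$$
Combining this with (13), and using the triangle inequality over $\chi$, we get
$$\Big(\sum_jw_j\langle\gamma_j,e_j\rangle^2\Big)^{1/2}\le(R_2+3R_1)\sum_\chi\|z^\chi\|+4R_0\|q\|_\circ\le R_2+3R_1+\frac{4R_0}{\sqrt D}.$$
The right side does not depend on the state. So (12) and Step 2 give (11).

**Step 4: contraction.** Apply Lemma 4.2 to $\mathcal T=\mathcal U+\mathcal E$, with $t^2=c_0\epsilon^2m$. We have $\Gamma(\mathcal T)\le\Gamma(\mathcal U)+\Gamma(\mathcal E)$. By (11) and the assumption on $m$, with the stated probability,
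$$\Big|\|\Phi v\|-\|\Sigma^{1/2}v\|\Big|\le\epsilon/4\qquad(v\in\mathcal T).$$
Since $\|\Sigma^{1/2}v\|\le\sqrt2(1+\varphi)<3.75$ and $\epsilon<1$, it follows that $|\langle v,(\Phi^t\Phi-\Sigma)v\rangle|\le2\epsilon$ on $\mathcal T$.

Let $\bar u\in\mathcal U$ and $e\in\mathcal E$. Polarization with $v=\bar u\pm e$ gives $|\langle\bar u,(\Phi^t\Phi-\Sigma)e\rangle|\le\epsilon$. Therefore
$$\langle\bar u,Ze\rangle\le\langle\bar u,(I-\Sigma)e\rangle+\epsilon\le\varphi\bar\omega+\epsilon=\rho.$$
Also $\langle\bar u,\Phi^t\eta\rangle\le\|\Phi\bar u\|\,\|\eta\|\le(\sqrt2+\frac14)\|\eta\|\le2\|\eta\|$.

By duality, $N(\mathcal A_\chi v)\le\sup_{\bar u\in\mathcal U}\langle\bar u,v\rangle$ for every array $v$. This proves the second bound in (8), and the first when $N(g)=1$. A positive multiple of an $s$-regular state is $s$-regular, so the first bound follows whenever $N(g)>0$. If $N(g)=0$, then $e=0$ and it is trivial. ∎

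## Appendix C: Proof of Theorem 4.2

Take $s=K$ and $D=\sqrt{\min\{d,\ell\}}$. Then $K+\ell/D\le m_\star$, so Lemma 4.3 applies to all states. We work on its event, which depends only on the matrices $\Phi_j$. Define
$$g^0=e^0,\qquad g^{k+1}=\mathcal A(Ze^k+\Phi^t\eta).\tag{15}$$
We have $\psi_j^{k+1}=x^\star+Z_je_j^k+\Phi_j^t\eta_j$, so (1) reads $x_i^{k+1}=H_K(x^\star+g_i^{k+1})$. Also $x_i^0=H_K(x^\star+g_i^0)$, because $x_i^0$ is $K$-sparse.

Thus $(x^\star,g^k,e^k)$ is a state for every $k$, and (8) gives
$$N(g^{k+1})\le\rho N(g^k)+2\|\eta\|.$$
Iterating this and using (7), we obtain
$$\|e^k\|\le\varphi\rho^kN(e^0)+\frac{2\varphi}{1-\rho}\|\eta\|.$$
By (6), $N(e^0)\le d^{1/4}\|e^0\|$. If the initial estimates agree, then $e^0=\mathcal Ae^0$, and so $N(e^0)\le\|e^0\|$. ∎

## Appendix D: Proof of Proposition 4.1

Fix disjoint sets $S$ and $F$ of sizes $K$ and $K/2$, put $U=S\cup F$, and split $S$ into pairs. Let $\phi_{jc}$ be column $c$ of $\Phi_j$, and let $r_j=\sum_{c\in F}\phi_{jc}$. From each pair, node $j$ picks the index $c$ with the smaller value of $\langle\phi_{jc},r_j\rangle$. Let $\xi_j$ be the indicator vector of its $K/2$ picks. Put
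$$\bar Z=\frac1L\sum_jZ_j,\qquad\zeta=\frac1L\sum_jZ_j\xi_j,\qquad\bar\zeta=\mathbb E\zeta.$$

For $c\notin U$, independence gives $\bar\zeta_c=0$. Given $r_j$, the variables $\langle\phi_{jc},r_j\rangle$ with $c\in S$ are i.i.d. $\mathcal N(0,\|r_j\|_2^2/m)$. The minimum of two of them has mean $-\|r_j\|_2/\sqrt{\pi m}$. The entries of $\bar\zeta$ on $F$ are equal by symmetry, and they sum to $-\mathbb E\langle r_1,\Phi_1\xi_1\rangle$. Moreover $\mathbb E\|r_1\|_2\ge\mathbb E\|r_1\|_1/\sqrt m=\sqrt{K/\pi}$. Hence
$$\bar\zeta_c=\frac{\mathbb E\|r_1\|_2}{\sqrt{\pi m}}\ge\frac1\pi\sqrt{\frac Km}\ge\frac4\pi\qquad(c\in F).$$

The entries of $Z_j$ are centered, with second moments at most $2$. This gives
$$\mathbb E\|\bar Z\|_{\mathrm{Frob}}^2\le2n^2/L,\qquad\mathbb E\|\zeta-\bar\zeta\|_2^2\le n^3/L,\qquad\|\bar\zeta\|_2\le n^{3/2}.$$
For $L\ge Cn^5$, Markov's inequality shows that, with probability at least $0.9$,
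$$\|\bar Z\|_{2\to2}\le n^{-3/2}/100,\qquad\|\zeta-\bar\zeta\|_2\le0.1.$$
On this event, the linear equation
$$u=\zeta_U-\mathbf 1_S+(\bar Zu)_U$$
has a solution supported in $U$. It satisfies $\|u\|_2\le5n^{3/2}$, and so $\|\bar Zu\|_2\le0.05$.

Set $x^\star=-u_S$ and $x_j=\xi_j+u_F$. All these vectors are $K$-sparse, and $x_j-x^\star=\xi_j+u$. In the next step, every node thresholds the vector $v=x^\star+\zeta+\bar Zu$. Its entries are as follows.

- On $S$, all entries equal $1$.
- On $F$, we have $v_F=u_F$, with entries at least $4/\pi-0.15>1$.
- Outside $U$, the entries have magnitude at most $0.15$.

So $H_K$ keeps $F$ and an arbitrary half of $S$, and node $j$ may return $x_j$. Finally, $x_j\ne x^\star$ because $u_F\ne0$. ∎

## Appendix E: Proof of Theorem 4.3

If $\tau d\sqrt{w_{\min}}<1$, then $m\ge C\ell$, and Theorem 4.2 with $\epsilon=\frac12$ gives the claim. Otherwise put
$$D=\min\{\sqrt\ell,\ \tau d\sqrt{w_{\min}}\},\qquad\varrho=\tfrac13\tau\sqrt{dw_{\min}}\,\|x^\star\|_2.$$
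This $D$ is admissible because $dw_{\min}\le1$. Lemma 4.3 applies with $\rho=\epsilon=\frac12$.

*Every state $(x^\star,g,e)$ with $N(g)\le\varrho$ is $s$-regular.* Take a minimizer in (4), and a node with $\|p_j\|_2>\|q_j\|_{(2K)}$. By (5),
$$\|g_j\|_{(2K)}\le2\|p_j\|_2\le\frac{2\varrho}{\sqrt{dw_{\min}}}=\tfrac23\tau\|x^\star\|_2.$$
The last bound in (3) then gives $\|x^\star_{S\setminus\Lambda_j}\|_2<\tau\|x^\star\|_2$. Since $x^\star\in\mathcal F_{s,\tau}$, this forces $|S\setminus\Lambda_j|<s$.

*The first step reaches such a state.* For a unit vector $v$, the variable $\sum_ja_{ji}\|\Phi_jv\|_2^2-1$ is a weighted sum of independent centered sub-exponential variables, one for each row. Both the largest weight and the sum of the squared weights are at most $1/(md)$.

Apply Bernstein's inequality, for each $i$, on $\frac14$-nets of the unit spheres of all coordinate subspaces of dimension $3K$. There are at most $L\binom n{3K}9^{3K}\le\mathrm e^{10\ell}$ pairs $(i,v)$, and $md\ge\ell$. So, with probability at least $1-2\mathrm e^{-\ell}$, every $3K\times3K$ principal submatrix of every $\sum_ja_{ji}Z_j$ has norm at most $C_1\sqrt{\ell/(md)}$. Here $C_1$ depends only on $\nu$.

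In the notation of (15), $g_i^1=-\sum_ja_{ji}Z_jx^\star$. By (6) and $m\ge C\ell/D$,
$$N(g^1)\le C_1\sqrt{\frac{D\ell}{md}}\,\|x^\star\|_2\le\frac{C_1D}{\sqrt{Cd}}\,\|x^\star\|_2\le\varrho,$$
provided that $C\ge9C_1^2$.

Induction with (8) now gives $N(g^k)\le2^{1-k}\varrho$ for all $k\ge1$. The claim follows from (7), since $\varphi\varrho\le\|x^\star\|_2$. The case $k=0$ is trivial. ∎

## Appendix F: Proof of Theorem 4.4

Let $S\supseteq\mathrm{supp}\,x^\star$ have size $K$, and put $g_j=\psi_j^{k+1}-x^\star$. Let $\bar H_j$ be the mean of $\nabla^2f_j$ over the segment from $x^\star$ to $x_j^k$. Then
$$g_j=(I-\mu_j\bar H_j)e_j^k-\mu_j\nabla f_j(x^\star).$$
Let $T\supseteq S$ with $|T|\le2K$. The set $T\cup\mathrm{supp}\,x_j^k$ has at most $3K$ elements, so the corresponding principal submatrix of $I-\mu_j\bar H_j$ has norm at most $\omega_j$. As in [1], this gives
$$\|(g_j)_T\|_2\le\omega_jh_j^k+\mu_jb_j.\tag{16}$$

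For DiFIGHT, apply the first bound in (3) to $\sum_ja_{ji}g_j$ and use (16). This gives (10) with $\alpha=\varphi$.

For MoDiFIGHT, let $T_j$ be the union of $S$ and the set kept in $\hat\psi_j^{k+1}$. We apply the first bound in (3) twice, and take norms only afterwards:
$$[e_i^{k+1}]\preccurlyeq\Theta\sum_ja_{ji}[\hat\psi_j^{k+1}-x^\star]\preccurlyeq\Theta^2\sum_ja_{ji}[(g_j)_{T_j}].$$
The matrix $\Theta^2=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ has norm $1+\sqrt2$, so (16) gives (10). In both cases, the bound on $\limsup_kh^k$ follows by iterating (10) and summing the Neumann series.

For optimality, take $n=3$, $K=1$, $L=2$, $\mu_j=1$ and $x^\star=(1,0,0)$. Let $t=1/\sqrt2$, $0<t'<t$ and $2-\sqrt2<p<1$. Put $a_{1i}=p$ and $a_{2i}=1-p$ for $i=1,2$, and set
$$y=(0,pt,0),\qquad\psi=(t',t,0),\qquad\omega=\frac{\|\psi-x^\star\|_2}{\|y-x^\star\|_2}.$$
As $t'\uparrow t$ and $p\downarrow2-\sqrt2$, we have
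$$\omega^2\to\frac{2-\sqrt2}{4-2\sqrt2}=\frac12,\qquad p\omega\to\sqrt2-1.$$
Choose $t'$ and $p$ so that $\omega<1$ and $p\omega<\kappa$.

Let $Q$ be a Householder reflection with $\omega Q(y-x^\star)=\psi-x^\star$, and define
$$f_1(z)=\tfrac12(z-x^\star)^t(I-\omega Q)(z-x^\star),\qquad f_2(z)=\tfrac12\|z-x^\star\|_2^2.$$
Both costs are strongly convex. We have $b=0$, $\omega_1=\omega$ and $\omega_2=0$, so $\sum_ja_{ji}\omega_j=p\omega<\kappa$.

If both nodes hold $y$, then $\psi_1=\psi$ and $\psi_2=x^\star$. The combination of the thresholded messages is $(1-p,pt,0)$. Since $pt>1-p$, both nodes return $y$, and no ties occur. At this fixed point, (10) requires $\alpha p\omega\ge1$. Hence no $\alpha<1+\sqrt2$ is valid. ∎

## Appendix G: Proof of Theorem 4.5

Apply Lemma 4.3 with $s=K$, $D=\sqrt{\min\{d,\ell\}}$ and $\rho=\epsilon=1/(3B)$.

For $1\le t\le T$ and $1\le r\le B$, let $x^\star+g_j^{t,r}$ be the vector that node $j$ thresholds in its $r$th update of epoch $t$. Let $e_j^{t,r}$ be the resulting error. If there is no such update, set both to zero. Put $g^{0,1}=e^{0,1}=e^0$, and $g^{0,r}=e^{0,r}=0$ for $r>1$. Each triple $(x^\star,g^{t,r},e^{t,r})$ is a state.

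Every node updates in every epoch. So an update in epoch $t$ reads, from each neighbor, exactly one estimate produced in epoch $t-1$ or $t$. Sorting the edges by the estimate that is read, we get
$$g^{t,r}=\sum_{t'\in\{t-1,t\}}\ \sum_{r'=1}^B\mathcal A_{\chi(t,r,t',r')}Ze^{t',r'}+\mathcal A_{\chi(t,r)}\Phi^t\eta$$
for suitable masks.

Put $V_t=\max_rN(g^{t,r})$. Since (8) holds for all masks,
$$V_t\le\tfrac13(V_{t-1}+V_t)+2\|\eta\|,\qquad\text{that is,}\qquad V_t\le\tfrac12V_{t-1}+3\|\eta\|.$$
With (6), this gives $V_T\le2^{-T}d^{1/4}\|e^0\|+6\|\eta\|$. At the end of epoch $T$, the error at node $j$ is one of the vectors $e_j^{T,r}$. By (7),
$$\|e^k\|^2\le\sum_r\|e^{T,r}\|^2\le B\varphi^2V_T^2,$$
which is the first claim.

For the second claim, the number $X$ of updates of node $v$ in an interval of length $\Delta$ is binomial with parameters $\Delta$ and $\pi_v$. Hence
$$\mathbb P(X=0)\le\mathrm e^{-\pi_{\min}\Delta}\le\mathrm e^{-\lambda},\qquad\mathbb P(X>B)\le\mathrm e^{-B}\,\mathbb E\,\mathrm e^X\le\mathrm e^{2\pi_{\max}\Delta-B}\le\mathrm e^{-\lambda}.$$
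A union bound over the $L$ nodes and the $T$ intervals gives failure probability at most $2LT\mathrm e^{-\lambda}=\delta$. ∎
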